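# A Short Proof of the ε-Nash Property for Linear Quadratic Mean-Field Games with Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $\epsilon$-Nash theorem of Aggarwal, Zaman and Başar for a consensus game in which each agent observes its state through a threshold scheduler and a Gaussian channel. A single identity yields both the optimality of the tracking policy and the Nash estimate. Under their controllability, observability and contraction assumptions, a centralized deviation gains at most $9\|Q\|\epsilon^N$, where $Q$ is the state weight and $\epsilon^N$ is the mean-square error of the mean-field approximation. The original bound has order $\sqrt{\epsilon^N}$. We also show that $\epsilon^N=O(1/N)$ if the communication links allow a finite cost, and that $\epsilon^N$ is infinite otherwise. The equilibrium policy feeds back the conditional mean of the state given the decoder outputs. The original paper identifies this mean with the current decoder output. An example shows that the two can differ, and that the policy obtained by this identification need not be asymptotically Nash.

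## I. Introduction

When a controller hears from its plant only occasionally and through noise, its estimation error is generally non-Gaussian and its optimal cost has no convenient formula. To verify an approximate equilibrium among many such controllers, however, one needs only the difference between two costs.

In this paper, we compute that difference directly for the game introduced in [1]. The main result there [1, Theorem 3] says that the policies of a mean-field equilibrium (MFE) form an $\epsilon$-Nash equilibrium of the $N$-player game, even against centralized deviations, with $\epsilon=O(\sqrt{\epsilon^N})\to0$.

**Related Work:** Mean-field games originate in [2], [3]. Long-run average costs are treated in [4], and unreliable links in [5]. The proof in [1] constructs a separated, fully observed problem and quotes its solution. It then compares the finite and limiting costs twice, using moment bounds taken from [5]. Shared networks are studied in [6], [7], with a square-root rate in [6].

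The argument closest to ours is that of Cong and Shi [8, Theorem 4.1], for a fully observed, finite-horizon game in continuous time. As in the classical sufficiency proof of the maximum principle, they expand the cost around the candidate control and use an adjoint process to cancel most of the linear term. They discard the quadratic term and bound the remainder by $O(1/\sqrt N)$. We use the same expansion, but absorb the remainder into the quadratic term. The rate $O(1/N)$ was obtained earlier, for a different linear quadratic model, by Huang and Yang [9] through rescaled Riccati systems.

The absence of a dual effect is a classical theme [10], [11], and our Lemma 1 adapts the induction in [1, Lemma 1(i)]. That the silence of a scheduler carries information is also well known [12], [13].

**Contribution:** Under Assumptions 1–2 below, which are those of [1], we derive the theorem from one identity, equation (11). The proof uses no separated problem, no comparison with the limiting cost, and no bound on the deviating agent that is uniform in $N$. Solvability of the Riccati equation is the only control-theoretic result we quote. The error improves from $O(\sqrt{\epsilon^N})$ to $9\|Q\|\epsilon^N$.

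Two points in [1] need correction.

1. The limit $\epsilon^N\to0$ requires links over which some policy has finite cost. This is implicit in the moment bounds of [1], and we show that it is necessary and sufficient. The Nash inequality itself needs no such condition.
2. The equilibrium policy is defined in [1] as a minimizer, but the formula given for it [1, (10)] is not always one. We use the conditional mean of the state in place of the decoder output. The two formulas coincide whenever the decoder error is conditionally centered, as asserted in [1, Lemma 1(ii)]. Corollary 1 also proves the original bound for *every* MFE with finite costs, so it covers the printed formula whenever that formula gives such an equilibrium.

Section II describes the game, and Section III contains the proof. Section IV, on which the proof does not depend, shows that the second correction is needed. Section V concludes.

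**Notations:** A prime denotes transposition, $\|z\|_Q^2=z'Qz$, and $Z_{0:k}=(Z_0,\dots,Z_k)$. For a square-integrable process $Z$, define a seminorm by
$$[\![Z]\!]^2:=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|Z_k\|^2 .$$
Random variables and $\sigma$-algebras are identified up to null sets.

## II. Problem Formulation

There are $N\ge2$ agents. Agent $i$ has a type $\phi_i$ in a finite set $\Phi$, and the empirical distribution $P_N$ of the types converges to $P$. The type determines matrices $A$, $B$, $Q\ge0$ and $R>0$, the law of the initial state, and the encoder. Suppressing the agent and its type, the plant is
$$X_{k+1}=AX_k+BU_k+W_k,\qquad X_k\in\mathbb R^n. \tag{1}$$
The initial state has mean $\nu_\phi$ and finite covariance. The plant noises $W_k$ and channel noises $v_k$ are centered Gaussian, with covariances $\Sigma_w>0$ and $\Sigma_v>0$. We call $(X_0,W,v)$ the agent's *primitives*. All these variables are independent, within and across agents.

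Put $\delta_0=X_0$ and $\gamma_0=1$. For $k\ge1$, the scheduler computes
$$\delta_k=X_k-AY_{k-1}-BU_{k-1},\qquad \gamma_k=\mathbb I\{\delta_k'S\delta_k\ge\alpha\},$$
where $S>0$ and $\alpha>0$. If $\gamma_k=1$, a fixed predictive encoder $f_k$ is used and the decoder receives $d_k=f_k(\delta_{0:k},d_{0:k-1})+v_k$. Otherwise $d_k$ is a blank symbol. The decoder outputs
$$Y_k=\begin{cases}\mathbb E[X_k\mid Y_{0:k-1},U_{0:k-1},d_{0:k}],&\gamma_k=1,\\ AY_{k-1}+BU_{k-1},&\gamma_k=0.\end{cases} \tag{2}$$
The initialization $Y_0=0$, also used in [1], works equally well below.

A *decentralized* policy chooses $U_k$ as a function of the agent's own $(Y_{0:k},U_{0:k-1})$. A *centralized* policy may also use the other agents' output histories, and $\mathcal M_i^c$ is the set of these policies for agent $i$. Controls are taken to be square integrable, since otherwise the cost is infinite. Write
$$C_T(D,U):=\sum_{k<T}\mathbb E\big(\|D_k\|_Q^2+\|U_k\|_R^2\big),\qquad C:=\limsup_{T\to\infty}\frac{C_T}{T}.$$
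With the weights of its own type, agent $i$ minimizes
$$J_i^N:=C(X^i-M,U^i),\qquad M_k:=\frac1N\sum_{j=1}^NX_k^j. \tag{3}$$

## III. Mean-Field Games

In the limiting game, a generic agent tracks a bounded deterministic sequence $\bar X$, at cost $J(\mu,\bar X):=C(X-\bar X,U)$.

**Definition 1.** An MFE consists of a bounded sequence $\bar X$ and a decentralized policy for each type, such that each policy minimizes $J(\cdot,\bar X)$ and $\bar X_k=\sum_\phi P(\phi)\,\mathbb EX_k(\phi)$ for all $k$.

### A. Optimal Tracking Control

**Assumption 1.** For each type, $(A,B)$ is controllable and $(A,Q^{1/2})$ is observable.

By the standard Riccati theorem [14, Section 4.1], there is then a unique $K>0$ satisfying
$$K=Q+A'KH,\qquad H:=A-B\Pi,\quad \Pi:=\Gamma KA,\quad \Gamma:=(R+B'KB)^{-1}B',$$
and $H$ has spectral radius less than one.

If $z_{k+1}=Az_k+w_k$, observability makes $z_k$ a fixed linear function of $(Q^{1/2}z_{k+l},w_{k+l})_{0\le l<n}$. Hence
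$$[\![Q^{1/2}z]\!]+[\![w]\!]<\infty\quad\Longrightarrow\quad[\![z]\!]<\infty. \tag{4}$$

Fix an agent, and let $\mathcal O$ be the $\sigma$-algebra generated by the other agents' primitives. Call a square-integrable control *admissible* if each $U_k$ is measurable with respect to
$$\mathcal F_k:=\sigma(Y_{0:k})\vee\mathcal O.$$
When the other agents use decentralized policies, every centralized policy produces an admissible control.

**Lemma 1.** *The error $e_k:=X_k-Y_k$ and the correction $t_k:=\delta_k-e_k$ are functions of the agent's own primitives, and are the same for all admissible controls. Moreover, $\mathcal F_k=\sigma(t_{0:k})\vee\mathcal O$, so $\mathcal F_k$ does not depend on the control.*

*Proof.* We prove the first claim for $(\delta_k,d_k,e_k)$ by induction. No control has acted at time $0$. If the claim holds before time $k$, it holds for $\delta_k=Ae_{k-1}+W_{k-1}$, and hence for $\gamma_k$ and $d_k$.

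Past outputs and controls are computed from $d_{0:k-1}$ and $\mathcal O$. The decoder's $\sigma$-algebra in (2) therefore lies between $\sigma(d_{0:k})$ and $\sigma(d_{0:k})\vee\mathcal O$. The decoder knows $X_k-\delta_k$, and $\mathcal O$ is independent of $(\delta_k,d_{0:k})$, so
$$e_k=\delta_k-\gamma_k\,\mathbb E[\delta_k\mid d_{0:k}]. \tag{5}$$
This completes the induction. The second claim follows from $t_0=Y_0$ and $t_k=Y_k-AY_{k-1}-BU_{k-1}$. ∎

Consequently,
$$\hat Y_k:=\mathbb E[X_k\mid\mathcal F_k]=Y_k+b_k,\qquad b_k:=\mathbb E[e_k\mid t_{0:k}],$$
is a function of the controller's local information. For bounded $\bar X$, define the decentralized policy $\mu[\bar X]$ by
$$U_k^*=-\Pi\hat Y_k-\Gamma g_{k+1},\qquad g_k:=-\sum_{l\ge0}(H')^lQ\bar X_{k+l}. \tag{6}$$
Thus $g_k=H'g_{k+1}-Q\bar X_k$, and the closed loop is
$$X_{k+1}^*=HX_k^*-B\Gamma g_{k+1}+B\Pi(e_k-b_k)+W_k. \tag{7}$$

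Call the link *stabilizing* if $[\![e-b]\!]<\infty$. In that case (7) gives $[\![X^*]\!]<\infty$, and then (6) gives $[\![U^*]\!]<\infty$. Otherwise, since $\mathbb E\|X_k\|^2\ge\mathbb E\|e_k-b_k\|^2$, every admissible control has $[\![X]\!]=\infty$, and hence infinite tracking cost by (4). So a link is stabilizing exactly when some policy has finite tracking cost.

**Remark 1.** The encoder $f_k=\delta_k$ gives a stabilizing link for every $A$. At silent times $\|e_k\|^2\le\alpha\|S^{-1}\|$, and at transmission times the conditional mean estimates $\delta_k$ at least as well as $d_k$ does. Hence $\mathbb E\|e_k-b_k\|^2\le\mathbb E\|e_k\|^2\le\alpha\|S^{-1}\|+\operatorname{Tr}\Sigma_w$ for $k\ge1$.

The next lemma is the main step. In it, $D$ plays the role of the tracking error, and $\theta$ is the factor by which a change of state moves that error.

**Lemma 2.** *Suppose that Assumption 1 holds and the link is stabilizing. Let $(X^*,U^*)$ be generated by $\mu[\bar X]$, and let $(X^*+x,U^*+u)$ be generated from the same primitives by any admissible control. For any $\theta>0$ and any process $D$ with $[\![D]\!]<\infty$,*
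$$C(D,U^*)\le C(D+\theta x,U^*+u)+\|Q\|\,[\![r]\!]^2,\qquad r:=D-\frac{X^*-\bar X}{\theta}. \tag{8}$$

*Proof.* Put $p_k=KX_k^*+g_k$. Since $W_k$ is independent of $\mathcal F_k$,
$$\mathbb E[p_{k+1}\mid\mathcal F_k]=K(A\hat Y_k+BU_k^*)+g_{k+1}=KH\hat Y_k+(I-KB\Gamma)g_{k+1}.$$
Multiply the first expression by $B'$ and use (6). Multiply the second by $A'$ and use $A'KH=K-Q$ and $A'(I-KB\Gamma)=H'$. This gives
$$\begin{aligned}\mathbb E[RU_k^*+B'p_{k+1}\mid\mathcal F_k]&=0,\\ \mathbb E[Q(X_k^*-\bar X_k)+A'p_{k+1}-p_k\mid\mathcal F_k]&=0.\end{aligned} \tag{9}$$

We have $x_0=0$ and $x_{k+1}=Ax_k+Bu_k$. By Lemma 1, both $u_k$ and $x_k$ are $\mathcal F_k$-measurable. Pair them with the two lines of (9), respectively, and add. With $s_k:=\mathbb E[x_k'p_k]$, we get
$$\mathbb E\big[x_k'Q(X_k^*-\bar X_k)+u_k'RU_k^*\big]=s_k-s_{k+1}. \tag{10}$$
By the definition of $r$,
$$\|D_k+\theta x_k\|_Q^2-\|D_k\|_Q^2=\|r_k+\theta x_k\|_Q^2-\|r_k\|_Q^2+2x_k'Q(X_k^*-\bar X_k).$$
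Adding the control costs and summing with (10), we obtain
$$\boxed{\,C_T(D+\theta x,U^*+u)-C_T(D,U^*)=C_T(r+\theta x,u)-C_T(r,0)-2s_T.\,} \tag{11}$$

The first term on the right is nonnegative, so it remains to remove $s_T$. We may assume that $C(D+\theta x,U^*+u)<\infty$. Then $[\![u]\!]$ and $[\![Q^{1/2}x]\!]$ are finite, and so is $[\![x]\!]$ by (4). The Cauchy–Schwarz inequality gives $\sum_{k\le2T}|s_k|=O(T)$. Hence some integer $T'\in[T,T+\sqrt T]$ has $|s_{T'}|=O(\sqrt T)$, and
$$C_T(D,U^*)\le C_{T'}(D,U^*)\le C_{T'}(D+\theta x,U^*+u)+C_{T'}(r,0)+O(\sqrt T).$$
Divide by $T$ and use $T'/T\to1$. ∎

The choice $\theta=1$, $D=X^*-\bar X$ gives $r=0$. Therefore **$\mu[\bar X]$ minimizes $J(\cdot,\bar X)$**. This is trivially true for a link that is not stabilizing, since all costs are then infinite.

### B. MFE Analysis

**Assumption 2.** For each type, $\|H(\phi)\|+\zeta<1$, where
$$\zeta:=\sum_{\phi\in\Phi}P(\phi)\frac{\|Q(\phi)\|\,\|B(\phi)\Gamma(\phi)\|}{(1-\|H(\phi)\|)^2}.$$

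Since $e_k-b_k$ is centered, (7) shows that the mean state $m_k(\phi)$ under $\mu[\bar X]$ satisfies
$$m_0=\nu_\phi,\qquad m_{k+1}=Hm_k-B\Gamma g_{k+1}. \tag{12}$$
Define $\mathcal T(\bar X):=\sum_\phi P(\phi)m(\phi)$. This is the operator used in [1].

**Proposition 1.** *Under Assumptions 1–2, $\mathcal T$ has a unique bounded fixed point $\bar X^*$, which forms an MFE with $\mu^*:=\mu[\bar X^*]$. At this equilibrium, $\bar X_k^*\to0$ and $m_k(\phi)\to0$ for every type.*

*Proof.* Summing the geometric series in (6) and (12) shows, as in [1], that $\mathcal T$ is a $\zeta$-contraction in the supremum norm. Its unique fixed point gives an MFE because $\mu[\bar X^*]$ is optimal. If $\bar X_k\to0$, then $g_k\to0$, and so $m_k(\phi)\to0$. Thus $\mathcal T$ preserves the closed subspace of sequences tending to zero, and its fixed point lies in that subspace. ∎

### C. ε-Nash Equilibrium

Let every agent use $\mu^*$, and let $M^*$ be the resulting average state. Set
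$$\epsilon^N:=[\![M^*-\bar X^*]\!]^2 .$$
In the notation of [1], $\sqrt{\epsilon^N}=\limsup_T\sqrt{\epsilon_T^N}$. Let $L$ be the largest value of $[\![X^*]\!]^2$ among the types with a stabilizing link. This constant does not depend on $N$.

**Theorem 1.** *Under Assumptions 1–2, for every $N\ge2$ and every agent $i$,*
$$J_i^N(\mu^{i*},\mu^{-i*})\le\inf_{\pi^i\in\mathcal M_i^c}J_i^N(\pi^i,\mu^{-i*})+9\|Q(\phi_i)\|\,\epsilon^N. \tag{13}$$
*If all $N$ links are stabilizing, then $\epsilon^N\le L/N$. Otherwise $\epsilon^N=\infty$. In particular, the error in (13) is always $O(\sqrt{\epsilon^N})$, and it is $O(1/N)$ for stabilizing links.*

*Proof.* The states $X_k^{j*}$ are independent across agents. Their means and $\bar X_k^*$ tend to zero, so as $k\to\infty$,
$$\mathbb E\|M_k^*-\bar X_k^*\|^2=\frac1{N^2}\sum_j\mathbb E\|X_k^{j*}\|^2+o(1).$$
It follows that
$$\frac1{N^2}\max_j[\![X^{j*}]\!]^2\le\epsilon^N\le\frac1N\max_j[\![X^{j*}]\!]^2. \tag{14}$$
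This proves the claims about $\epsilon^N$. For (13), we may now assume that all links are stabilizing.

A deviation that changes $X^i$ by $x$ changes the average by $x/N$. Its cost is therefore $C(D+\theta x,U^{i*}+u)$, where $D=X^{i*}-M^*$ and $\theta=1-1/N$. For this choice,
$$r=-(M^*-\bar X^*)-\frac{X^{i*}-\bar X^*}{N-1}. \tag{15}$$
By (14) and $[\![\bar X^*]\!]=0$, we have $[\![r]\!]\le\big(1+\frac N{N-1}\big)\sqrt{\epsilon^N}\le3\sqrt{\epsilon^N}$. Lemma 2 gives (13). ∎

**Remark 2.** In [1, (20)], the average is held at $M^*$ during a deviation. For that version of the cost, take $\theta=1$. Then $r=\bar X^*-M^*$, and (13) holds with $1$ in place of $9$.

The proof of the main theorem is complete. Since minimizers of an average cost are not unique, we also record what Lemma 2 gives for other policies.

**Corollary 1.** *Suppose that Assumption 1 holds and $\bar X$ is bounded. Let $\lambda$ assign to each type a decentralized policy with $J(\lambda,\bar X)<\infty$. Put $\eta_N:=[\![M^\lambda-\bar X]\!]$, where $M^\lambda$ is the average state under $\lambda$. Then, uniformly in $i$ and $N$,*
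$$J_i^N(\lambda^i,\lambda^{-i})-\inf_{\pi^i\in\mathcal M_i^c}J_i^N(\pi^i,\lambda^{-i})=J(\lambda^i,\bar X)-\min_\mu J(\mu,\bar X)+O(\eta_N). \tag{16}$$
*If $(\lambda,\bar X)$ is an MFE, then $\lambda$ is an $O(\eta_N)$-Nash equilibrium and $\eta_N\to0$.*

*Proof.* Finite costs imply that all links are stabilizing and, by (4), that $\eta_N$ is bounded. The plant noise gives $\eta_N^2\ge\operatorname{Tr}\Sigma_w/N$, so $1/N=O(\eta_N)$.

Let agent $i$ play either $\lambda^i$ or $\mu[\bar X]$ against $\lambda^{-i}$. In both cases $[\![M-\bar X]\!]\le\eta_N+O(1/N)=O(\eta_N)$. Since $\sqrt C$ is a seminorm, the agent's cost differs from the corresponding generic cost by $O(\eta_N)$. In the second case, Lemma 2 with $r$ computed as in (15) shows that no deviation gains more than $O(\eta_N^2)$. This proves (16).

For an MFE, the two generic costs in (16) are equal. Independence and the consistency condition give $\eta_N=O\big(N^{-1/2}+\sum_\phi|P_N(\phi)-P(\phi)|\big)$, which tends to zero. ∎

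## IV. An Example

Let $\mu^Y$ be the policy $U_k=-\Pi Y_k-\Gamma g_{k+1}$ printed in [1]. It equals $\mu^*$ when $b\equiv0$. After a noisy transmission, however, the posterior can be skewed, and a subsequent silence then shifts its mean. We show that the resulting loss can persist as $N\to\infty$.

Take a single scalar type with
$$A=a\in(0,\tfrac14],\qquad B=Q=R=S=\alpha=\Sigma_w=\Sigma_v=1,$$
a standard normal $X_0$, and the encoder $f_k=\delta_k$. Here $K\ge1$, $\Gamma\le\frac12$, $0<H\le\frac18$ and $\Pi>0$, so Assumptions 1–2 hold. The link is stabilizing, and $\bar X^*=g=0$.

**Proposition 2.** *For every sufficiently small $a>0$, the Nash gap of $\mu^Y$, that is, the left side of (16), has a positive limit as $N\to\infty$.*

*Proof.* **Step 1: The limit $a\to0$.** By (5),
$$\|e_k\|_{L^q}\le2a\|e_{k-1}\|_{L^q}+2\|W_{k-1}\|_{L^q}.$$
Hence each moment of $e_k$ is bounded uniformly in $k$ and $a$.

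Let $\rho$ be the standard normal density. For $k\ge1$, the density of $\delta_k$ given $d_{0:k-1}$ is $\rho_k(z)=\mathbb E[\rho(z-ae_{k-1})\mid d_{0:k-1}]$. Thus $\mathbb E\sup_z|\rho_k(z)-\rho(z)|=O(a)$. By Bayes' rule, at a transmission time
$$t_k=\frac{\int_{|z|\ge1}z\,\rho_k(z)\rho(d_k-z)\,dz}{\int_{|z|\ge1}\rho_k(z)\rho(d_k-z)\,dz},$$
and otherwise $t_k=0$. With $\rho$ in place of $\rho_k$, this ratio equals $G'(d_k)$, where
$$G(d):=\log\int_{|z|\ge1}\exp(zd-z^2)\,dz$$
and primes now denote derivatives. Also $\delta_k-W_{k-1}=ae_{k-1}\to0$ in $L^2$. So as $a\to0$, uniformly in $k\ge1$, the pair $(t_k,e_k)$ converges in law to
$$(\tau,W-\tau),\qquad\tau:=\mathbb I\{|W|\ge1\}\,G'(W+v),$$
where $W$ and $v$ are independent standard normal variables.

**Step 2: The posterior is skewed.** Given $|W|\ge1$ and $W+v=d$, the variable $W-\tau$ has variance $G''(d)>0$ and third moment $G'''(d)$. The function $G$ is even. It is not quadratic, because a law that vanishes on $(-1,1)$ and has a density is not Gaussian. Hence $G'''$ has a fixed nonzero sign on some open interval $I\subset(0,\infty)$.

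Choose a nonzero continuous $h:\mathbb R\to[0,1]$ supported in the interval $G'(I)\subset(0,\infty)$. Then $h(0)=0$ and
$$\kappa:=\mathbb E[h(\tau)(W-\tau)^3]\ne0.$$

**Step 3: Silence creates a bias.** Let $\psi(y)=\int_{-1}^1z\rho(z-y)\,dz$. This function is odd, has bounded derivatives of every order, and satisfies
$$\psi'''(0)=\int_{-1}^1z^2(z^2-3)\rho(z)\,dz<0.$$
By (5) and $h(0)=0$, we have $\mathbb E[h(t_k)e_k]=0$. Using (5) at time $k+1$ and then Taylor's formula,
$$\begin{aligned}\mathbb E[h(t_k)b_{k+1}]&=\mathbb E[h(t_k)(1-\gamma_{k+1})\delta_{k+1}]\\&=\mathbb E[h(t_k)\psi(ae_k)]=a^3\big(\kappa\psi'''(0)/6+o(1)\big),\end{aligned}$$
uniformly in $k\ge1$. Thus $\inf_{k\ge2}\mathbb Eb_k^2>0$ for each sufficiently small $a>0$.

**Step 4: The bias has a cost.** Fix such an $a$, and regard $\mu^Y$ as a deviation from $\mu^*$. Then $u_k=\Pi(b_k-x_k)$, so there is $c>0$ with
$$\mathbb E(x_k^2+u_k^2)\ge\frac{\Pi^2}{1+\Pi^2}\,\mathbb Eb_k^2\ge c\qquad(k\ge2).$$
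Apply (11) with $\theta=1$ and $D=X^*$, and retain $C_{T'}(x,u)\ge c(T-2)$ in the last step of the proof of Lemma 2. This gives $J(\mu^Y,0)\ge J(\mu^*,0)+c$.

Under $\mu^Y$, the states obey $X_{k+1}=HX_k+\Pi e_k+W_k$. They have bounded second moments, are independent across agents, and are centered by symmetry. Hence $J(\mu^Y,0)<\infty$ and $\eta_N\to0$, and (16) proves the claim. ∎

## V. Conclusion

Once the controller's information is known not to depend on its actions, the $\epsilon$-Nash property reduces to completing a square in the difference of two costs. The choice $\theta=1$ solves the tracking problem, and $\theta=1-1/N$ treats the finite game. Under the assumptions of [1], the conditional-mean policy has Nash gap at most $9\|Q\|\epsilon^N$, which is $O(1/N)$ for stabilizing links. The decoder output cannot in general replace the conditional mean in this statement.
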